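\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption (R)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\HK}{\mathcal H(K)}
\newcommand{\B}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\tY}{\widetilde Y}
\newcommand{\head}[1]{\bigskip\noindent\textit{#1}\par\nopagebreak\medskip}

\begin{document}

\begin{center}
\Large\bf On functional logistic regression: how many impact points\\ make maximum likelihood fail
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\footnotesize Berrendero, Bueno-Larraz and Cuevas showed that the maximum likelihood estimator fails to exist in the RKHS model for functional logistic regression. Their proofs separate a sample of size $n$ with one impact point for Brownian regressors, and with a number of points proportional to $n$ for nondegenerate Gaussian regressors. We find how many freely chosen points are needed when the regressor is a stationary Gaussian process with a spectral density. First, $p$ points separate the sample almost surely for every $n$ if and only if the trajectories are not of class $C^{p-1}$. Second, for a scale of infinitely differentiable processes there is a sharp sublinear threshold. It is half the local decay exponent of the spectral density at the frequency $e^{nI}$, where $I$ is the logarithmic loss of the best probit fit. Third, for a class of entire processes, which includes the squared exponential kernel, the threshold is exactly that of Cand\`es and Sur. Below these thresholds the restricted estimator exists, provided that impact points may coalesce.
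\end{abstract}

\section{Introduction: statement of the problem}

\head{The RKHS logistic model and the non-existence of its maximum likelihood estimator}

Let $X=\{X(t):t\in[0,1]\}$ be a centred process with covariance $K$ and reproducing kernel Hilbert space (RKHS) $\HK$, and let $Y$ be a binary response. Berrendero, Bueno-Larraz and Cuevas (2018), cited below as BBC, introduced the model
\begin{equation}\label{model}
\P(Y=1\mid X)=\frac1{1+\exp\{-\beta_0^*-\langle\beta^*,X\rangle_K\}},\qquad \beta_0^*\in\R,\ \beta^*\in\HK .
\end{equation}
Here $\beta\mapsto\langle\beta,X\rangle_K$ is the linear isometry that sends $\sum_ja_jK(t_j,\cdot)$ to $\sum_ja_jX(t_j)$. The $t_j$ are called impact points.

BBC prove two non-existence theorems for the maximum likelihood estimator (MLE). Their Theorem 3 gives almost sure non-existence under the Sign Choice (SC) property: almost surely, the vector of $n$ independent trajectories takes every sign pattern at some time. One impact point then separates the two classes. They verify SC for Brownian motion and for laws absolutely continuous with respect to it. Their Theorem 4 says that, for nondegenerate Gaussian processes, the probability that the MLE exists tends to zero. Its proof uses $\kappa n$ equispaced points, with $\kappa$ above the constant $h$ of Cand\`es and Sur (2020).

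For the unrestricted MLE, linear algebra already improves the second conclusion. If $X$ is Gaussian and nondegenerate at $n$ given points, the $n\times n$ matrix $(X_i(t_j))$ is almost surely invertible, so any labels are separated. The real question left by the two theorems is how many points are needed, somewhere between $1$ and $hn$. It matters because the remedy proposed in BBC is to fit a few impact points and to treat their locations as parameters.

\head{Setting and notation}

Throughout, $X$ is a nonzero centred Gaussian process with continuous trajectories, and $(X_i,Y_i)$, $i\ge1$, are independent observations from \eqref{model}. The true parameters are arbitrary and fixed. Put
\[
\B_p=\Big\{\sum_{j=1}^pa_jK(t_j,\cdot):a_j\in\R,\ t_j\in[0,1]\Big\},\qquad S_p=\{u\in\B_p:\|u\|_K=1\}.
\]
Let $\tY=2Y-1$. For $\theta=(\beta_0,\beta)$ write $|\theta|^2=\beta_0^2+\|\beta\|_K^2$, and define the signed scores and the log-likelihood by
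\[
s_i(\theta)=\tY_i(\beta_0+\langle\beta,X_i\rangle_K),\qquad L_n(\theta)=-\frac1n\sum_{i=1}^n\log(1+e^{-s_i(\theta)}).
\]
The sample of size $n$ is called
\begin{itemize}
\item \emph{$p$-separated} if $\min_{i\le n}s_i(\theta)>0$ for some $\theta\in\R\times\B_p$;
\item \emph{$p$-overlapping} if, for some $\eta>0$, $\min_{i\le n}s_i(\theta)\le-\eta|\theta|$ for all $\theta\in\R\times\B_p$.
\end{itemize}
In the first case $L_n<0$ has supremum $0$, so there is no MLE over $\B_p$ or over any larger class of slopes. In the second case $L_n(\theta)\le-\eta|\theta|/n$, and Lemma \ref{lem:closure} will give an MLE over the closure of $\B_p$. A sequence $p_n\to\infty$ is a \emph{sharp threshold} if, for every $\varepsilon\in(0,1)$, the sample is $\lceil(1+\varepsilon)p_n\rceil$-separated and $\lfloor(1-\varepsilon)p_n\rfloor$-overlapping with probability tending to one.

Let $v=\beta^*/\|\beta^*\|_K$, or any unit vector if $\beta^*=0$. Put $U=\langle v,X\rangle_K$ and $V=\tY U$, and let $\xi$ be an independent standard normal variable, with distribution function $\Phi$. With $x_-=\max(-x,0)$, define
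\[
h=\inf_{\tau_0,\tau_1}\E\big[(\tau_0\tY+\tau_1V+\xi)_-^2\big],\qquad
I=\inf_{\tau_0,\tau_1}\E\big[-\log\Phi(\tau_0\tY+\tau_1V)\big].
\]
The first is the constant of Cand\`es and Sur. The second is the logarithmic loss of the best probit fit. It is at least the conditional entropy of $Y$ given $U$, so $0<I\le\log2$.

If $\beta=\beta_1v+w$, with $w\perp v$ and $b=\|w\|_K$, then
\begin{equation}\label{decomp}
s_i(\theta)=\beta_0\tY_i+\beta_1V_i+b\,\xi_i,
\end{equation}
where the $\xi_i$ are independent standard normal variables, independent of the pairs $(Y_i,U_i)$. The four events $\{\tY=\epsilon,\ \epsilon'V\ge1\}$, $\epsilon,\epsilon'=\pm1$, have positive probability, and on one of them
\begin{equation}\label{four}
\beta_0\tY+\beta_1V\le-|\beta_0|-|\beta_1| .
\end{equation}
By compactness of the unit sphere in $(\beta_0,\beta_1,b)$, it follows that
\begin{equation}\label{pos}
\inf_{|\theta|=1}\E\,s_1(\theta)_->0 .
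\end{equation}

We say that $X$ \emph{has spectral density} $f$ if $K(s,t)=\int e^{\ii\omega(t-s)}f(\omega)\,d\omega$, with $f$ even. We then identify $\beta=\sum_ja_jK(t_j,\cdot)$ with the measure $\mu=\sum_ja_j\delta_{t_j}$ and with $F(\omega)=\sum_ja_je^{\ii\omega t_j}$, so that $\|\beta\|_K^2=\int|F|^2f$. This embeds $\HK$ in the real Hilbert space of those $F\in L^2(f)$ with $F(-\omega)=\overline{F(\omega)}$. We write $\mu(\varphi)=\int\varphi\,d\mu$. At nodes $t_1,\dots,t_k$, a smooth function $\varphi$ agrees with its Newton polynomial
\begin{equation}\label{newton}
\sum_{l<k}\varphi[t_1,\dots,t_{l+1}]\,N_l(t),\qquad N_l(t)=\prod_{j\le l}(t-t_j).
\end{equation}
The divided differences satisfy $|\varphi[t_1,\dots,t_{l+1}]|\le\max|\varphi^{(l)}|/l!$, the maximum being over the convex hull of the nodes.

The letters $c,C$ denote positive constants that may depend on the model and on $\varepsilon$, and may change from line to line. For Fernique's theorem, Sudakov's minoration, Dudley's entropy bound, symmetrization and contraction, see Ledoux and Talagrand (1991).

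\head{Earlier work on separation and impact points}

The link between separation and non-existence in finite dimension is described by Albert and Anderson (1984). For covariates fixed in advance, the threshold is due to Cover (1965) for random labels and to Cand\`es and Sur (2020) for the Gaussian logistic model. Chardon, Lerasle and Mourtada (2024) give finite-sample versions. Kazakevi\v ci\=ut\.e and Olivo (2017) bound the probability of separation for regressors in a Hilbert space. Xu, Ohzeki and Kabashima (2025) study separation after variable selection, for isotropic features, by methods of statistical physics.

The estimation of impact points in logistic models is treated by Lindquist and McKeague (2009) and Po\ss{} et al.\ (2020). Berrendero, Co\'in and Cuevas (2023) use finite sums of kernel evaluations in a Bayesian setting, and remark that this restriction mitigates the non-existence of the MLE. We know of no earlier determination of the number of freely chosen points that separates a functional sample, outside the SC case.

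\head{Results and organization}

The following table illustrates the results. The notation $f\asymp g$ means $cg\le f\le Cg$, and $\log^+x=\max(\log x,0)$.

\begin{center}
\begin{tabular}{lll}
\toprule
Spectral density $f(\omega)\asymp$ & Points needed to separate & Result\\
\midrule
$(1+\omega^2)^{-\nu-1/2}$, $\nu>0$ & exactly $\lceil\nu\rceil+1$ for large $n$ & Theorem \ref{th:finite}\\
$\exp\{-(\log^+|\omega|)^\gamma\}$, $1<\gamma<2$ & $(1+o(1))\,\frac\gamma2(nI)^{\gamma-1}$ & Theorem \ref{th:smooth}(a)\\
$\exp\{-|\omega|^\alpha\}$, $0<\alpha<1$ & at least $cn/\log n$ & Theorem \ref{th:smooth}(b)\\
$\exp\{-|\omega|^\alpha\}$, $\alpha>1$ & $(1+o(1))\,hn$ & Theorem \ref{th:entire}\\
\bottomrule
\end{tabular}
\end{center}

Section \ref{sec:finite} gives a necessary and sufficient condition for a fixed number of points to separate at every sample size. Section \ref{sec:smooth} proves the sublinear threshold; its main ingredient is a sharp entropy bound for $S_p$. Section \ref{sec:entire} shows that the $hn$ points used by BBC cannot be reduced for a class of entire processes. Section \ref{sec:practice} discusses the consequences for estimation.

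\section{A fixed number of points: the role of differentiability}\label{sec:finite}

We start with a dichotomy that does not need stationarity. The zero--one argument is in the spirit of It\^o and Nisio (1968), and replaces the use of Blumenthal's law in BBC.

\begin{proposition}\label{prop:01}
(a) Let $S$ be a countable set of unit vectors of $\HK$ such that $\sup_{u\in S}|\langle u,X\rangle_K|=\infty$ with positive probability. Then almost surely, for every $n$, each open orthant of $\R^n$ contains a vector $W(u)=(\langle u,X_i\rangle_K)_{i\le n}$ with $u\in S$.

(b) If $M_p=\sup_{u\in S_p}|\langle u,X\rangle_K|$ is almost surely finite, then almost surely the sample is $p$-overlapping for all large $n$.
\end{proposition}

\begin{proof}
(a) Expanding in an orthonormal basis $(e_k)$ gives $W(u)=\sum_k\langle u,e_k\rangle_K\,\zeta_k$, with independent standard normal vectors $\zeta_k\in\R^n$. Let $A$ be the set of limits of $W(u_m)/|W(u_m)|$ along sequences in $S$ with $|W(u_m)|\to\infty$. It is nonempty with positive probability.

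Deleting finitely many terms of the series changes $W$ by a bounded function of $u$, and so leaves $A$ unchanged. Hence the event that $A$ meets a given open spherical cap has probability $0$ or $1$. By rotation invariance this probability depends only on the radius of the cap. Finitely many caps of that radius cover the sphere, so the probability is $1$. Now take one cap inside each orthant.

(b) By Fernique's theorem $\E M_p<\infty$. For independent random signs $\epsilon_i$, the process $n^{-1/2}\sum_i\epsilon_i\tY_iX_i$ has the law of $X$. Symmetrization and contraction therefore give
\[
\E\sup_{\theta\in\R\times\B_p,\,|\theta|=1}\Big|\frac1n\sum_{i\le n}s_i(\theta)_--\E s_1(\theta)_-\Big|\le\frac{4(1+\E M_p)}{\sqrt n}.
\]
By \eqref{pos}, the probability of $p$-overlap tends to one. Overlap persists when observations are added, which proves the claim.
\end{proof}

The class $\B_p$ need not be closed, because coalescing points produce derivatives. The next lemma shows that, under overlap, this is the only obstacle to existence.

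\begin{lemma}\label{lem:closure}
Let $X$ have a spectral density and trajectories of class $C^{p-1}$. Then $M_p<\infty$, and the closure $\overline\B_p$ consists of the slopes whose score has the form
\begin{equation}\label{closure}
\sum_{l<p}\gamma_l\,X[t_1,\dots,t_{l+1}],\qquad \gamma\in\R^p,\quad T=(t_1,\dots,t_p)\in[0,1]^p,
\end{equation}
with repeated nodes allowed. If the sample is $p$-overlapping, $L_n$ attains its maximum on $\R\times\overline\B_p$.
\end{lemma}

\begin{proof}
Almost sure limits of Gaussian difference quotients are $L^2$ limits, so $\int\omega^{2p-2}f<\infty$ by Fatou's lemma. The $l$th divided difference in \eqref{closure} corresponds to $D_l(\omega)=e^{\ii\omega\,\cdot}[t_1,\dots,t_{l+1}]$. Since $|D_l|\le|\omega|^l/l!$, it depends continuously on $T$ in $L^2(f)$. It is entire, with a zero of order exactly $l$ at the origin, so $D_0,\dots,D_{p-1}$ are linearly independent in $L^2(f)$.

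By compactness, $|\gamma|\le C_p\|\beta\|_K$ uniformly in $T$, where $\beta$ is the slope in \eqref{closure}. Distinct nodes give exactly $\B_p$ and are dense in $[0,1]^p$. This identifies the closure and bounds $M_p$ by a multiple of $\|X\|_{C^{p-1}}$. Finally, $L_n$ is continuous in $(\beta_0,\gamma,T)$. Under overlap it tends to $-\infty$ as $|(\beta_0,\gamma)|\to\infty$, uniformly in $T$.
\end{proof}

\begin{theorem}\label{th:finite}
Let $X$ have a spectral density, and let $p\ge1$.
\begin{itemize}
\item[(a)] If the trajectories are not almost surely of class $C^{p-1}$, then almost surely the sample is $p$-separated for every $n$, whatever the labels. There is no MLE over $\B_p$ for any sample size.
\item[(b)] If the trajectories are almost surely of class $C^{p-1}$, then almost surely, for all large $n$, the sample is $p$-overlapping and an MLE over $\overline\B_p$ exists.
\end{itemize}
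\end{theorem}

\begin{proof}
Part (b) follows from Lemma \ref{lem:closure} and Proposition \ref{prop:01}(b).

For (a), put $k=p-1$, which is at least $1$ because $X$ is continuous. Let $S\subset S_p$ consist of the normalized $k$th differences
\[
u_{t,r}(\omega)=e^{\ii\omega t}(e^{\ii\omega r}-1)^k/\sigma(r),\qquad \sigma(r)^2=\int|e^{\ii\omega r}-1|^{2k}f,
\]
with rational $t\ge0$, $r>0$ and $t+kr\le1$. By Proposition \ref{prop:01}(a), it suffices to show that if the scores are almost surely bounded on $S$, then the trajectories are $C^k$.

Assume this boundedness. By Sudakov's minoration, $S$ is relatively compact. If $\int\omega^{2k}f=\infty$, Fatou's lemma gives $\sigma(r)/r^k\to\infty$ as $r\to0$. Then the unit vectors $u_{0,r}$ tend to zero pointwise, which contradicts relative compactness. So $\int\omega^{2k}f<\infty$, and the mean-square derivative $X^{(k)}$ exists.

For rational $t<1$, the standardized variable $X^{(k)}(t)$ is the $L^2$ limit of the scores of $u_{t,r}$. Hence $X^{(k)}$ is almost surely bounded on these rationals. By the theorem of Belyaev (1961), a separable, mean-square continuous, stationary Gaussian process is either almost surely continuous or almost surely unbounded on every interval. Thus $X^{(k)}$ has a continuous version. Integrating it $k$ times gives a $C^k$ version of $X$, which is indistinguishable from $X$ by continuity.
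\end{proof}

\head{Comments on Theorem \ref{th:finite}}

A Mat\'ern process of index $\nu$ has $C^k$ trajectories exactly when $k<\nu$. So $\lceil\nu\rceil+1$ points always separate, and fewer eventually do not. For the stationary Ornstein--Uhlenbeck process the number is two. These processes do not have the SC property for large $n$, so the results of BBC give only asymptotic non-existence for them, with about $hn$ points.

Proposition \ref{prop:01} also shows that a continuous centred Gaussian process has the SC property for all $n$ if and only if $X(t)/\sqrt{K(t,t)}$ is unbounded on $\{t:K(t,t)>0\}$.

Part (a) of the theorem does not involve the law of the labels. It therefore extends to every process, Gaussian or not, whose law is absolutely continuous with respect to that of $X$.

\section{Smooth trajectories: a sharp sublinear threshold}\label{sec:smooth}

For $C^\infty$ trajectories, Theorem \ref{th:finite} shows that the number of points needed tends to infinity. Its growth depends on the tail of $f$.

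\begin{assumption}
$X$ has spectral density $f(\omega)\asymp\exp\{-Q(\log^+|\omega|)\}$, where $Q(s)=\int_0^sq$. The function $q\ge0$ is continuous, nondecreasing and unbounded. For some $\alpha\in(0,1)$ it satisfies $q(s+x)\le C(1+q(s))e^{\alpha x}$ for all $s,x\ge0$.
\end{assumption}

Thus $q(s)$ is the local decay exponent of $f$ at frequency $e^s$. The growth condition is automatic when $q$ is concave. All spectral moments are finite, so the trajectories are $C^\infty$ and Lemma \ref{lem:closure} applies for every $p$.

\begin{theorem}\label{th:smooth}
Suppose that Assumption (R) holds.
\begin{itemize}
\item[(a)] If $q$ is concave and $q(s)=o(s/\log s)$, then
\[
p_n=\tfrac12\,q(nI)
\]
is a sharp threshold. In particular, the probability that an MLE over $\overline\B_p$ exists tends to $1$ if $p\le(1-\varepsilon)p_n$, and to $0$ if $p\ge(1+\varepsilon)p_n$.
\item[(b)] If $q(s)\ge cs$ for $s\ge1$, then for some $c'>0$ the sample is $\lfloor c'n/\log n\rfloor$-overlapping with probability tending to one.
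\end{itemize}
\end{theorem}

The proof rests on the following bound. Let $\mathcal N(S,\delta)$ be the least size of a $\delta$-net of $S$ contained in $S$. A combination of $p$ points can be sensitive to frequencies up to about $e^J$, where $q(J)=2p$. Locating each point to that accuracy would cost entropy $pJ$. The lemma shows that $J$ is paid only once, because high frequencies can be reached only by many points lying close together.

\begin{lemma}\label{lem:entropy}
Suppose that Assumption (R) holds, and fix $\varepsilon\in(0,1)$. Let $p\ge1$ and $J\ge\max(p,2)$ be such that, for all nonnegative integers $\rho_1,\dots,\rho_m$,
\begin{equation}\label{budget}
(1-\varepsilon)\sum_jq(\rho_j)<2p\quad\Longrightarrow\quad\sum_j\rho_j\le J .
\end{equation}
Then $\log\mathcal N(S_p,\delta)\le J+Cp\log(J/\delta)$ for $0<\delta<1$, where $C$ depends only on $\varepsilon$ and on the data of Assumption (R).
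\end{lemma}

Grouping nearby nodes into clusters is a familiar device for exponential sums; see, for example, Batenkov et al.\ (2020). We choose the scale of each cluster by a stopping rule of Calder\'on--Zygmund type. Step 5 combines the sampling argument of Dudley (1978) with a theorem of Warren (1968): $m\ge d$ real polynomials of degree at most $D$ in $d$ variables take at most $(4eDm/d)^d$ sign patterns with no zero entry.

\begin{proof}
Let $u\in S_p$ correspond to $\mu=\sum_ja_j\delta_{t_j}$ with $t_1<\dots<t_p$. Zero coefficients are allowed.

\emph{Step 1: a partition of the points.} For an integer $\rho\ge0$, cut the set of points at every gap longer than $e^{-\rho}$. The pieces are the clusters of level $\rho$. Such a cluster $A$ is \emph{heavy} if $2|A|>(1-\varepsilon)q(\rho)$, and \emph{light} otherwise. Its parent is the cluster of level $\rho-1$ that contains it. The parent of a heavy cluster is heavy, and by \eqref{budget} heavy clusters have level at most $J$.

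Call a light cluster \emph{terminal} if its level is $0$ or its parent is heavy. The terminal clusters partition the points. The level of a terminal cluster satisfies $\rho\le J+1$ and, by the growth condition, $q(\rho)\le Cp$.

\emph{Step 2: a local inequality.} Let $A$ be terminal, with $k$ points and level $\rho$. Put $r=e^{-\rho}$, and let $\mu_A$ be the restriction of $\mu$ to $A$. We claim that, for every smooth $\varphi$,
\begin{equation}\label{local}
|\mu_A(\varphi)|\le B\sum_{l<k}\frac{((k+1)r)^l}{l!}\max_{\operatorname{conv}A}|\varphi^{(l)}|,\qquad B^2=Ck^2r\,e^{Q(\rho+\ell)},
\end{equation}
where $\ell=C\log J$.

Fix $\alpha'\in(\alpha,1)$ and a Gevrey probability density $\psi$ supported in $[-\frac12,\frac12]$, with $|\psi^{(m)}|\le C^{m+1}m^{m/\alpha'}$ for all $m$. Let $\chi$ be the convolution of $r^{-1}\psi(\cdot/r)$ with the indicator of the $r/2$-neighbourhood of $\operatorname{conv}A$. Then $\chi=1$ on $A$, $\chi=0$ at the other points, and the support of $\chi$ has length at most $(k+1)r$.

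Let $N_l$ be the polynomials in \eqref{newton} for the nodes of $A$, and put $g_l=\chi N_l$. On the complex $r$-neighbourhood of the support, $|N_l|\le((k+1)r)^l$. Cauchy's estimates and Leibniz's rule give
\[
|g_l^{(m)}|\le C^{m+1}m^{m/\alpha'}r^{-m}((k+1)r)^l .
\]
Integrating by parts $m$ times and optimizing over $m$, we obtain
\[
|\widehat g_l(\omega)|\le Ckr\,((k+1)r)^l\exp(-c_0|r\omega|^{\alpha'})
\]
for a constant $c_0>0$.

If the constant in $\ell$ is large, then $Q(\rho+x)-Q(\rho)\le Cpe^{\alpha x}\le c_0e^{\alpha'x}$ for $x\ge\ell$. Hence $Q(\log^+|\omega|)\le Q(\rho+\ell)+c_0|r\omega|^{\alpha'}$ for every $\omega$. Since $\|u\|_K=1$, Fourier inversion and the Cauchy--Schwarz inequality yield
\[
|\mu_A(N_l)|^2=|\mu(g_l)|^2\le C\int|\widehat g_l|^2/f\le B^2((k+1)r)^{2l}.
\]
Now \eqref{local} follows from \eqref{newton}.

\emph{Step 3: polynomial approximation.} Let $F_A(\omega)=\mu_A(e^{\ii\omega\,\cdot})$. By \eqref{local}, $|F_A(\omega)|\le Be^{k+1}|r\omega|^{k-1}$ when $|r\omega|\ge1$. Because $A$ is light, for $x\ge(\ell+1)/\varepsilon$ we have
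\[
Q(\rho+x)-Q(\rho+\ell)\ge q(\rho)(x-\ell)\ge\frac{2k(x-\ell)}{1-\varepsilon}\ge2k(x+1).
\]
So, for $\Lambda\ge(\ell+1)/\varepsilon$, the substitution $|r\omega|=e^x$ gives
\[
\int_{|r\omega|>e^\Lambda}|F_A|^2f\le Ck^2\int_\Lambda^\infty e^{2k(x+1)-x+Q(\rho+\ell)-Q(\rho+x)}\,dx\le Cp^2e^{-\Lambda}.
\]
Take $\Lambda=C\log(J/\delta)$, so that this is at most $(\delta/20p)^2$.

Choose a centre $z_A\in r\mathbb Z\cap[0,1]$ within $r$ of a point of $A$. Let $E_D$ be the Taylor polynomial of degree $D$ of the exponential. For $|r\omega|\le e^\Lambda$ consider
\[
\varphi(t)=e^{\ii\omega t}-e^{\ii\omega z_A}E_D(\ii\omega(t-z_A)).
\]
If $D-p\ge2ep\,e^\Lambda$, then on $\operatorname{conv}A$, for $l<k$,
\[
|\varphi^{(l)}|\le|\omega|^l\frac{(ke^\Lambda)^{D+1-l}}{(D+1-l)!}\le|\omega|^l2^{p-D}.
\]
By \eqref{local}, $|\mu_A(\varphi)|\le B\,2^{p-D}e^{p+1+p\Lambda}$. Moreover $Q(\rho+\ell)\le(\rho+\ell)q(\rho+\ell)\le J^C$. Therefore $D=\lceil(J/\delta)^C\rceil$, with $C$ large, makes the $L^2(f)$ norm of this error at most $\delta/20p$.

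Summing over the terminal clusters, whose levels we denote by $\rho_A$, we find that $u$ is within $\delta/10$ of
\begin{equation}\label{poly}
\sum_A\mathbf 1\{|\omega|\le e^{\rho_A+\Lambda}\}\,e^{\ii\omega z_A}\sum_{j:\,t_j\in A}a_jE_D(\ii\omega(t_j-z_A)).
\end{equation}
The \emph{type} of $u$ consists of the partition of $\{1,\dots,p\}$ into consecutive blocks, the levels $\rho_A$ and the centres $z_A$. For a fixed type, \eqref{poly} is a polynomial map of $(a,t)\in\R^{2p}$ into a finite-dimensional space. It has degree at most $D+1$ and is linear in $a$.

\emph{Step 4: the number of types.} Call a heavy cluster a \emph{leaf} if it contains no heavy cluster of the next level. Leaves are disjoint, so by \eqref{budget} their levels $\rho_1,\dots,\rho_m$ satisfy $\sum_j\rho_j\le J$. Give the $j$th leaf an anchor in $e^{-\rho_j}\mathbb Z\cap[0,1]$, within $e^{-\rho_j}$ of one of its points. Given the levels, the anchors can be chosen in at most $\prod_j2e^{\rho_j}\le2^pe^J$ ways.

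A terminal cluster of level $\rho\ge1$ has a heavy parent. That parent has diameter at most $pe^{1-\rho}$ and contains a leaf of level at least $\rho-1$. So the centre of the terminal cluster lies within $Cpe^{-\rho}$ of an anchor, which leaves at most $Cp^2$ choices for it. At level $0$ there are two choices. The partition and all the levels can be chosen in at most $J^{Cp}$ ways. Altogether there are at most $e^JJ^{Cp}$ types.

\emph{Step 5: the entropy of one type.} Take $M$ unit vectors in the range of \eqref{poly}, at mutual distances at least $\delta/4$. A standard Gaussian linear functional gives any two of them different signs with probability at least $\delta/4\pi$. By a union bound, there are $m=2p+\lceil8\pi\delta^{-1}\log M\rceil$ linear functionals under which the $M$ vectors have distinct sign patterns with no zero entry. Warren's theorem gives
\[
M\le\big(2e(D+1)m/p\big)^{2p}.
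\]
Thus $y=(\log M)/2p$ satisfies $e^y\le CD(1+y)/\delta$, and so $\log M\le Cp\log(J/\delta)$.

The range of \eqref{poly} is a cone, so $u$ is within $\delta/5$ of a unit vector in it. Hence $S_p$ is covered by $e^J(J/\delta)^{Cp}$ balls of radius $\delta/2$. Choose a point of $S_p$ in each ball that meets it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
\emph{Overlap.} In case (a), take $p=\lfloor(1-\varepsilon)^2q(nI)/2\rfloor$ and $J=(1-\varepsilon)nI$. Concavity gives $2p\le(1-\varepsilon)q(J)$. It also makes $q$ subadditive, so \eqref{budget} holds. Note that $p\log n=o(n)$. In case (b), take $p=\lfloor c'n/\log n\rfloor$ with $c'$ small. Then \eqref{budget} holds with $\varepsilon=1/2$ and $J=Cp$.

Let $\Theta=\{\theta\in\R\times\B_p:|\theta|=1\}$, so that $\mathcal N(\Theta,2\delta)\le C\delta^{-1}\mathcal N(S_p,\delta)$. In both cases Lemma \ref{lem:entropy} provides $I'<I$ such that, for large $n$,
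\[
\log\mathcal N(\Theta,n^{-2})\le nI',\qquad \log\mathcal N(\Theta,\delta)\le Cn\log(n/\delta)\quad(0<\delta<1).
\]
By Dudley's bound,
\[
\E\sup_{\theta,\theta'\in\Theta,\ |\theta-\theta'|\le n^{-2}}|s_1(\theta)-s_1(\theta')|\le Cn^{-3/2}\sqrt{\log n}.
\]
So the maximum of these oscillations over the $n$ observations tends to zero in probability. It is therefore enough to find $\eta>0$ such that, with probability tending to one, every point of a minimal $n^{-2}$-net has a signed score at most $-\eta$.

Condition on the pairs $(Y_i,U_i)$, and let $\eta\le1/4$. By \eqref{decomp}, all the signed scores of a given $\theta$ exceed $-\eta$ with probability
\begin{equation}\label{prod}
\prod_{i\le n}\Phi\Big(\frac{\beta_0\tY_i+\beta_1V_i+\eta}b\Big),
\end{equation}
with the obvious meaning when $b=0$. With probability tending to one, each of the four events preceding \eqref{four} occurs for at least $cn$ indices. If $b\le b_0\le1/2$, then $|\beta_0|+|\beta_1|\ge1/2$, and \eqref{prod} is at most $\Phi(-1/(4b_0))^{cn}$. Fix $b_0$ so that this is at most $e^{-nI}$.

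If $b>b_0$, then \eqref{prod} is at most
\[
\max_{|\tau_0|,|\tau_1|\le1/b_0}\ \prod_{i\le n}\Phi(\tau_0\tY_i+\tau_1V_i+\eta/b_0).
\]
Fix $I''\in(I',I)$. For small $\eta$, the uniform law of large numbers shows that this maximum is at most $e^{-nI''}$ with probability tending to one. The union bound over the net is then $e^{n(I'-I'')}\to0$. This proves (b) and the lower half of (a).

\emph{Separation in case (a).} Put $J=(1+\varepsilon)nI$ and $k=\lceil q(J)/2\rceil$. By concavity, $k\le(1+\varepsilon)p_n+1$. Let $u_t$ be the unit vector whose score is $X^{(k)}(t)/\sigma_k$, where $\sigma_k^2=\int\omega^{2k}f$.

The function $\omega^{2k}e^{-Q(\log^+\omega)}$ is nondecreasing on $[0,e^J]$ and tends to zero at infinity. So it attains its maximum at some $\omega_*\ge e^J$. On $[(1-\frac1{2k})\omega_*,\omega_*]$ it is at least a quarter of that maximum. Hence $\omega^{2k}f(\omega)/\sigma_k^2\le Cke^{-J}$ for all $\omega$, and Plancherel's theorem gives
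\begin{equation}\label{bessel}
\int_0^1\langle u_t,w\rangle_K^2\,dt\le\Delta\|w\|_K^2\quad(w\in\HK),\qquad\Delta=Cke^{-J}.
\end{equation}

Finite sums of kernel evaluations are dense in $\HK$. So we can fix $m$, $v'\in\B_m$, $\tau_0$, $\tau_1$ and $\eta>0$, none depending on $n$, such that the variables $z_i=\tY_i(\tau_0+\tau_1\langle v',X_i\rangle_K)$ satisfy
\[
\E[-\log\Phi(z_1-\eta)]<(1+\varepsilon/2)I .
\]
With probability tending to one, $\pi_n:=\prod_{i\le n}\Phi(z_i-\eta)\ge e^{-(1+\varepsilon/2)nI}$.

Let $P$ be the orthogonal projection onto the span of $v$ and $v'$, and let $\mathcal T=\{t:\|Pu_t\|_K\le n^{-2}\}$. By \eqref{bessel}, its Lebesgue measure satisfies $|\mathcal T|\ge1-2n^4\Delta\to1$. For $t\in\mathcal T$ put
\[
e_t=\frac{u_t-Pu_t}{\|u_t-Pu_t\|_K},\qquad W_i(t)=\tY_i\langle e_t,X_i\rangle_K .
\]
Condition on the $\sigma$-field $\mathcal G$ generated by the variables $Y_i$, $U_i$ and $\langle v',X_i\rangle_K$. Then $W(s)$ and $W(t)$ are jointly Gaussian standard vectors in $\R^n$, with cross-covariance $\varrho(s,t)=\langle e_s,e_t\rangle_K$ times the identity. The event $A_t=\{W_i(t)>\eta-z_i\text{ for all }i\}$ has conditional probability $\pi_n$. Gaussian hypercontractivity (Nelson, 1973) gives
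\[
\P(A_s\cap A_t\mid\mathcal G)\le\pi_n^{2/(1+|\varrho(s,t)|)} .
\]
By \eqref{bessel}, the pairs with $|\varrho(s,t)|>n^{-2}$ have measure at most $2n^4\Delta$. Hence $Z=\int_{\mathcal T}\mathbf 1_{A_t}\,dt$ satisfies
\[
\frac{\E(Z^2\mid\mathcal G)}{\E(Z\mid\mathcal G)^2}\le\pi_n^{-2/n^2}+\frac{2n^4\Delta}{|\mathcal T|^2\pi_n}\longrightarrow1\quad\text{in probability}.
\]
So, with probability tending to one, $A_t$ occurs for some $t\in\mathcal T$.

For that $t$, take the intercept $\tau_0$ and the slope $\tau_1v'+u_t/\|u_t-Pu_t\|_K$. The signed scores are at least $z_i+W_i(t)-2|\langle Pu_t,X_i\rangle_K|$. The last term tends to zero in probability, uniformly in $i\le n$ and $t\in\mathcal T$, so all the scores are positive. They remain positive when $X^{(k)}(t)$ is replaced by a difference quotient on $k+1$ sufficiently close points. The sample is thus $(m+k+1)$-separated, and $m+k+1\le(1+2\varepsilon)p_n$ for large $n$.
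\end{proof}

\head{Comments on Theorem \ref{th:smooth}}

Every power $n^{\gamma-1}$, $1<\gamma<2$, occurs as the order of a sharp threshold, and so do slower rates such as $\log n$. For example, if $f\asymp\exp\{-(\log^+|\omega|)^{3/2}\}$ and the labels are fair coin tosses, the threshold is $\frac34\sqrt{n\log2}$. Points fixed in advance would have to number about $n/2$.

The proof explains why a probit loss appears in a logistic model. A bounded number of points reproduces the true score. The others form a high derivative, which supplies about $e^J$ nearly independent Gaussian perturbations of that score as its location varies. Each perturbation separates the sample with probability about $e^{-nI}$. This balance is the one in the random energy model of Derrida (1981). Lemma \ref{lem:entropy} shows that no other arrangement of the points does better to first order.

\section{Entire trajectories: optimality of the linear threshold}\label{sec:entire}

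We need two variants of the theorem of Cand\`es and Sur (2020). Part (a) below is the step behind Theorem 4 of BBC. We include a proof because the true slope need not lie in the span of the chosen points. Part (b) adds a margin to the opposite statement.

Both use the comparison inequality of Gordon (1988), in the form of Thrampoulidis, Oymak and Hassibi (2014, Theorem II.1(i)). Let a matrix $G$ and vectors $g,g'$ have independent standard normal entries, let $x,y$ range over compact sets, and let $\psi$ be continuous. Then, for every real $a$,
\begin{equation}\label{gordon}
\P\Big(\min_x\max_y\{y^\top Gx+\psi(x,y)\}<a\Big)\le2\,\P\Big(\min_x\max_y\{|x|\,g^\top y+|y|\,g'^\top x+\psi(x,y)\}\le a\Big).
\end{equation}
Further minimization variables that enter only through $\psi$ are allowed: append them to $x$ with a small factor, and let that factor tend to zero.

\begin{proposition}\label{prop:cs}
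Let $X$ have a spectral density.

(a) If $\kappa>h$, the sample is $\lceil\kappa n\rceil$-separated with probability tending to one.

(b) Let $\kappa<h$, and let $\mathcal E_n\ni v$ be nonrandom subspaces of $\HK$ of dimension at most $\kappa n$. There is $\eta>0$ such that, with probability tending to one, $\min_is_i(\theta)\le-\eta|\theta|$ for all $\theta\in\R\times\mathcal E_n$.
\end{proposition}

\begin{proof}
In this proof $\xi\in\R^n$ and $\zeta$ denote independent standard normal vectors.

(a) Fix $m$, $v'\in\B_m$ and $\tau_0,\tau_1$ such that $z_i=\tY_i(\tau_0+\tau_1\langle v',X_i\rangle_K)$ satisfies $\E(z_1+\xi_1)_-^2<\kappa$. Take $\lceil\kappa n\rceil$ distinct points, including those of $v'$. The span of their kernel evaluations contains $d=\lceil\kappa n\rceil-2$ orthonormal vectors orthogonal to $v$ and $v'$. Their signed scores form an $n\times d$ standard Gaussian matrix $G$, independent of $z$.

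If the sample is not separated, Gordan's alternative gives a unit vector $\lambda\ge0$ with $\lambda^\top z=0$ and $G^\top\lambda=0$. Apply \eqref{gordon} to the minimum of $|G^\top\lambda|$ over unit vectors $\lambda\ge0$ orthogonal to $z$. The comparison variable is at least $|\zeta|-|(z+\xi)_-|$, with $\zeta\in\R^d$. This exceeds $c\sqrt n$ with probability tending to one.

(b) Write $|s(\theta)_-|=\max\{-\lambda^\top s(\theta):\lambda\ge0,\ |\lambda|\le1\}$. Condition on the pairs $(Y_i,U_i)$, and apply \eqref{gordon} to the minimum over $|\theta|=1$, using \eqref{decomp}. The comparison variable is at least
\[
\min_{\beta_0^2+\beta_1^2+b^2=1,\ b\ge0}\Big\{\Big(\sum_{i\le n}(\beta_0\tY_i+\beta_1V_i+b\xi_i)_-^2\Big)^{1/2}-b|\zeta|\Big\},
\]
where $\zeta$ has dimension less than $\kappa n$. Let $\phi^2=\E(\beta_0\tY_1+\beta_1V_1+b\xi_1)_-^2$. Then $\phi\ge b\sqrt h$, and $\phi\ge c$ by \eqref{pos}. So $\phi-b\sqrt\kappa\ge c(1-\sqrt{\kappa/h})>0$. The uniform law of large numbers now shows that $\min_{|\theta|=1}|s(\theta)_-|\ge\eta\sqrt n$, for some $\eta>0$, with probability tending to one. This implies the claim.
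\end{proof}

\begin{theorem}\label{th:entire}
Let $X$ have a spectral density with $ce^{-C|\omega|^\alpha}\le f(\omega)\le Ce^{-c|\omega|^\alpha}$ for some $\alpha>1$. Then $p_n=hn$ is a sharp threshold.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:cs}(a), only overlap has to be proved. Let $p=\lfloor\kappa n\rfloor$ with $0<\kappa<h$. Choose $\varepsilon>0$ with $(1+\varepsilon)\kappa<h$, and put $d=\lceil(1+\varepsilon)p\rceil$. We show that all of $S_p$ lies very close to one subspace of dimension $d$.

We have $\sigma_k:=(\int\omega^{2k}f)^{1/2}\le(Ck^{1/\alpha})^k$ for $k\ge1$. So $X$ is the sum of its Taylor series at $0$. If $u\in S_p$ corresponds to $\mu$, with moments $m_k=\int t^k\,d\mu$, then
\[
\langle u,X\rangle_K=\sum_{k\ge0}c_kR^{-k}X^{(k)}(0),\qquad R=p^{1/\alpha},\quad c_k=m_kR^k/k!.
\]
Apply \eqref{newton} to $t^k$ at the $p$ nodes. The $j$th divided difference is at most $\binom kj$, and the coefficient of $t^l$ in $N_j$ is at most $\binom jl$ in modulus. Hence, for $k\ge p$,
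\[
|m_k|\le\sum_{l<p}\binom kl2^{k-l}|m_l|,\qquad\text{that is,}\qquad|c_k|\le\sum_{l<p}|c_l|\frac{(2R)^{k-l}}{(k-l)!}.
\]
Let $M=\max_{l<p}|c_l|$. For $k\ge d$ we have $k-p\ge\varepsilon k/(1+\varepsilon)$. Since $R=o(p)$, it follows for large $p$ that $|c_k|\le MC^k(R/k)^{k-p}$. Using $(k/p)^p\le e^k$, we get
\begin{equation}\label{tail}
|c_k|\le|c_k|(k/p)^{k/\alpha}\le MC^kk^{-(1-1/\alpha)(k-p)}\le MC^kk^{-ck},\qquad k\ge d .
\end{equation}

Next we bound $M$. The function $F$ that corresponds to $u$ satisfies $F(Rx)=\sum_kc_k(\ii x)^k$. By expansion in Legendre polynomials, a polynomial of degree less than $d$ with a coefficient of modulus $M$ has $L^2[-1,1]$ norm at least $C^{-d}M$. By \eqref{tail}, the terms with $k\ge d$ contribute at most $Mp^{-cp}$. As $f\ge e^{-Cp}$ on $[-R,R]$ and $\int|F|^2f=1$, we conclude that $M\le C^p$.

Let $\widetilde u$ be the slope whose score is $\sum_{k<d}c_kR^{-k}X^{(k)}(0)$. Since $\sigma_kR^{-k}\le C^k(k/p)^{k/\alpha}$, the bound \eqref{tail} gives
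\[
\sup_{u\in S_p}\|u-\widetilde u\|_K+\E\sup_{u\in S_p}|\langle u-\widetilde u,X\rangle_K|\le C^p\sum_{k\ge d}C^kk^{-ck}\le p^{-cp}.
\]
So the truncation changes all $n$ signed scores by an amount that tends to zero in probability, uniformly over $\theta\in\R\times\B_p$ with $|\theta|=1$. The vectors $\widetilde u$ and $v$ lie in one nonrandom subspace of dimension at most $d+1$. Proposition \ref{prop:cs}(b) now gives $p$-overlap.
\end{proof}

\head{Comments on Theorem \ref{th:entire}}

The case $\alpha=2$ covers the squared exponential kernel with any length scale. For these processes, optimizing over a continuum of locations gains nothing to first order over the equispaced grid of BBC. In particular, the constant $h$ in the proof of their Theorem 4 cannot be lowered under its hypotheses, although Theorems \ref{th:finite} and \ref{th:smooth} show that far fewer points suffice for rougher processes.

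\section{Consequences for estimation in practice}\label{sec:practice}

A bound on the number of impact points protects the likelihood only if the trajectories are smooth enough. For an Ornstein--Uhlenbeck regressor, two free points already fit every sample perfectly. A further restriction is then necessary, such as the bound on the coefficients that BBC also consider.

Another option is to keep the $p$ points a fixed distance apart. If $X$ has a spectral density, their covariance matrices are then uniformly invertible, so the normalized scores are bounded. The proof of Proposition \ref{prop:01}(b) and compactness give an MLE for all large $n$, almost surely.

Some cases remain open. In the range of Theorem \ref{th:smooth}(b), our bounds $cn/\log n$ and $(h+o(1))n$ differ by a logarithmic factor. Exponential spectral tails, which lie between Theorems \ref{th:smooth} and \ref{th:entire}, are covered by neither.

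\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Albert, A. and Anderson, J.~A. (1984). On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika} 71, 1--10.
\item Batenkov, D., Demanet, L., Goldman, G. and Yomdin, Y. (2020). Conditioning of partial nonuniform Fourier matrices with clustered nodes. \emph{SIAM J. Matrix Anal. Appl.} 41, 199--220.
\item Belyaev, Yu.~K. (1961). Continuity and H\"older's conditions for sample functions of stationary Gaussian processes. \emph{Proc. Fourth Berkeley Symp.} 2, 23--33.
\item Berrendero, J.~R., Bueno-Larraz, B. and Cuevas, A. (2018). On functional logistic regression: some conceptual issues. arXiv:1812.00721. Theorem numbers refer to the version with this title.
\item Berrendero, J.~R., Co\'in, A. and Cuevas, A. (2023). A Bayesian approach to functional regression: theory and computation. arXiv:2312.14086.
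\item Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 27--42.
\item Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\item Cover, T.~M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14, 326--334.
\item Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 2613--2626.
\item Dudley, R.~M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 899--929.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 84--106.
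\item It\^o, K. and Nisio, M. (1968). On the oscillation functions of Gaussian processes. \emph{Math. Scand.} 22, 209--223.
\item Kazakevi\v ci\=ut\.e, A. and Olivo, M. (2017). Point separation in logistic regression on Hilbert space-valued variables. \emph{Statist. Probab. Lett.} 128, 84--88.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lindquist, M.~A. and McKeague, I.~W. (2009). Logistic regression with Brownian-like predictors. \emph{J. Amer. Statist. Assoc.} 104, 1575--1585.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.
\item Po\ss, D., Liebl, D., Kneip, A., Eisenbarth, H., Wager, T.~D. and Feldman Barrett, L. (2020). Superconsistent estimation of points of impact in non-parametric regression with functional predictors. \emph{J. R. Stat. Soc. B} 82, 1115--1140.
\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
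\item Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\item Xu, Y., Ohzeki, M. and Kabashima, Y. (2025). Storage capacity of perceptron with variable selection. arXiv:2512.01861.
\end{list}

\end{document}
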